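# Convex Regularized Learning in Banach Spaces without Compact Data: The Schur Property Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye's convergence theorems for regularized learning assume that the empirical risks converge pointwise and that the input functionals are relatively compact in the predual space. We determine how far compactness can be relaxed for convex multi-loss functions, including worst-case losses. It can be replaced by boundedness only if the predual space has the Schur property. Our main result is that the Schur property is not enough, even together with the Radon–Nikodým property. We construct such a space, and a noiseless Chebyshev regression problem on its dual, for which no regularized solution is much better than the zero function. We also find the exact condition on the inputs, and show that no learning rule is consistent when it fails. The condition holds for all bounded inputs in Hölder–Zygmund spaces, and for point evaluations of bounded Lipschitz functions on any metric space.

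## 1 Introduction

Regularized learning approximates a minimizer of an expected risk $R$ on a Banach space $\mathcal B$ by minimizers of $R_n+\lambda\Phi(\|\cdot\|)$. The empirical risk $R_n$ depends on finitely many functionals from a predual space. Ye [19, Section 4.3] proves weak* convergence under two conditions. Condition (I) is the pointwise convergence of $R_n$ to $R$. Condition (II) asks for uniformly locally Lipschitz losses and relatively compact inputs. Compactness excludes, for example, many observations on unbounded domains. We ask how much of it is needed when the losses are convex.

Risks that depend on a single functional show that boundedness can replace compactness only if the predual space has the Schur property. There is good reason to expect the converse. We prove it when $R$ is differentiable, and for arbitrary $R$ when the predual space has an unconditional basis.

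Nevertheless, the converse is false. Theorem 4.1 gives two Schur spaces on whose duals noiseless Chebyshev regression satisfies Condition (I) and fails for every $n$, $\lambda$ and $\Phi$. The first space has the Radon–Nikodým property. For the second, $R$ is weakly* lower semi-continuous. By Theorem 4.3, no counterexample has both features. Theorem 4.2 identifies the exact replacement for compactness, which concerns sequences of polytopes rather than sequences of functionals.

The closest earlier work is in variational analysis. Salinetti and Wets [17] relate pointwise and epigraphical convergence of convex functions through equi-lower semi-continuity. Borwein and Vanderwerff [1] extend several theorems on sequences of linear functionals to convex functions with an affine limit. Pointwise convergence of support functions is studied in [6, 18], and Mosco convergence is assumed as a sufficient condition for stability of convex risk minimization in [2]. Here, as in [19], the additional hypothesis is placed on the inputs and is independent of $R$.

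Tree norms go back to James [9], and Schur spaces with other unexpected properties were constructed by Hagler [7] and by Bourgain and Rosenthal [3]. To our knowledge, the spaces below are new. Our result for Lipschitz functions extends a Schur-type theorem for measures [8, 13] from single measures to convex sets of measures.

## 2 Notations and Preliminaries

### 2.1 Banach Spaces and Predual Spaces

All spaces are real. We write $X$ for the predual space, so $\mathcal B=X^*$. The absolutely convex hull of $\mathfrak F\subseteq X$ is $\operatorname{aco}\mathfrak F$. A *polytope* is the convex hull of a nonempty finite set. The *support function* of $K\subseteq X$ is $h_K(f):=\sup_{x\in K}\langle f,x\rangle$.

The space $X$ has the *Schur property* if its weakly null sequences are norm null. Equivalently, its weakly Cauchy sequences converge in norm. Schur's theorem says that $\ell_1$ has this property. We use three further facts.

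- **(F1)** $X$ has the Radon–Nikodým property (RNP) if and only if every uniformly bounded $X$-valued martingale converges in $L_1$. Separable dual spaces have the RNP [5].
- **(F2)** If $X$ has the RNP, then every continuous, weakly* lower semi-continuous convex function on $X^*$ is Fréchet differentiable on a dense set [4].
- **(F3)** An unconditional basis of a space not containing $c_0$ is boundedly complete, and the space is then isomorphic to a separable dual space [10].

### 2.2 Two Tree Spaces

An *interval* is a set of integers $(m,n]=\{m+1,\dots,n\}$ with $0\le m<n$. Let $\mathcal T_1$ be the tree of finite sequences $v=(I_1,\dots,I_l)$ of intervals with $\max I_j<\min I_{j+1}$, including the empty sequence $\varnothing$. Let $\mathcal T_0$ be the subtree of sequences without gaps, meaning that $\min I_1=1$ and $\min I_{j+1}=\max I_j+1$.

For $v\ne\varnothing$, let $I(v)$ be its last interval, let $v^-$ be its parent, and put $\tau(v):=\max I(v)$. Put $\tau(\varnothing):=0$. In either tree, the levels $V_n:=\{v:\tau(v)=n\}$ are finite and nonempty. The *cone* $[v]$ consists of $v$ and all its extensions.

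A family of intervals is *clustered* if the relation "$I$ meets $J$" is transitive on it. Such a family splits into classes. The intervals of one class have a common point, and intervals of different classes are disjoint. Subfamilies of clustered families are clustered. So are unions of clustered families that lie in pairwise disjoint intervals.

For $f:\mathcal T_i\to\mathbb R$, let
$$\Delta f(v):=f(v)-f(v^-),\qquad \mathcal I(f):=\{I(v):\Delta f(v)\neq0\},$$
and define
$$D_i:=\{f:\mathcal T_i\to[-1,1]\ :\ \mathcal I(f)\text{ is clustered}\}.$$
This set is symmetric and contains the indicators of cones. It is compact under pointwise convergence, because a failure of transitivity involves only three vertices.

Let $X_i$ be the completion of the span of the point evaluations $\delta_v$ under the norm
$$\|x\|:=\max_{f\in D_i}\langle f,x\rangle .$$
Then $\mathcal B_i:=X_i^*$ is a space of functions on $\mathcal T_i$ with $\sup|f|\le\|f\|$. Its unit ball is the weakly* closed convex hull of $D_i$.

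## 3 Regularized Learning for Convex Multi-loss Functions

Let $\mathfrak F\subseteq X$ be nonempty and bounded. We absorb the outputs into the losses and write
$$R_n(f)=\mathbb L_n\big(\langle f,\xi^*_{n1}\rangle,\dots,\langle f,\xi^*_{nN_n}\rangle\big),\qquad \xi^*_{nk}\in\mathfrak F.$$
We call $(R_n)$ a *convex sequence over $\mathfrak F$* if the following hold.

- Each $\mathbb L_n:\mathbb R^{N_n}\to\mathbb R$ is convex.
- For each $\theta>0$, the $\mathbb L_n$ have a common Lipschitz constant on the cubes $[-\theta,\theta]^{N_n}$ for the maximum norm.
- $R_n$ converges pointwise on $\mathcal B$ to a real function $R$.

It is a *convex problem* if also $\mathbb L_n\ge0$ and the set $\mathcal S^0$ of minimizers of $R$ is nonempty. This is the setting of [19] for convex losses, with compactness removed.

Fix a continuous, strictly increasing, unbounded function $\Phi:[0,\infty)\to[0,\infty)$. An *approximate solution* $f_n^\lambda$ is any minimizer of $R_n+\lambda\Phi(\|\cdot\|)$, where $\lambda>0$. It exists by weak* compactness. We say that *regularized learning converges* if, for all choices of the minimizers, the following hold.

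- **(C1)** Every bounded weakly* convergent subnet of $(f_n^\lambda)$, where $n\to\infty$ and $\lambda\to0$, has its limit in $\mathcal S^0$.
- **(C2)** For some $\lambda_n\to0$, we have $\|f_n^{\lambda_n}\|\to r_0:=\inf_{f\in\mathcal S^0}\|f\|$, and all weak* cluster points of $(f_n^{\lambda_n})$ are minimum-norm elements of $\mathcal S^0$.

A *learning rule* chooses $f_n\in\mathcal B$ as an arbitrary function of the data and losses of the first $n$ steps. It is *consistent over $\mathfrak F$* if $(f_n)$ is bounded and has all its weak* cluster points in $\mathcal S^0$, for every convex problem over $\mathfrak F$ in which $\mathcal S^0$ meets the unit ball.

Our condition on the inputs is the following, where $\operatorname{dist}(K,K'):=\inf\{\|x-x'\|:x\in K,\ x'\in K'\}$.

- **(P)** If $K_n\subseteq\operatorname{aco}\mathfrak F$ are polytopes whose support functions converge pointwise on $\mathcal B$, then $\operatorname{dist}(K_m,K_n)\to0$ as $m,n\to\infty$.

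For singletons in the unit ball, this is the Schur property.

## 4 Theorems of Convex Regularized Learning

### 4.1 Divergence Theorems

**Theorem 4.1.** *The spaces $X_0$ and $X_1$ have the Schur property, and $X_0$ has the RNP. Let $i\in\{0,1\}$ and $0<\varepsilon<1$. There are $f^0\in\mathcal B_i$ and uniformly bounded inputs in $X_i$ such that the Chebyshev risks*
$$R_n(f)=\max_k|\langle f,\xi_{nk}^*\rangle-y_{nk}|,\qquad y_{nk}:=\langle f^0,\xi^*_{nk}\rangle,$$
*converge pointwise to a function $R$ with the following properties.*

*(a) $R(f^0)=0$ and $R(0)=1$.*

*(b) $R\ge1-\varepsilon$ at every approximate solution, for all $n,\lambda,\Phi$, and at every weak\* limit of approximate solutions.*

*(c) If $i=1$, then $R$ is weakly\* lower semi-continuous and $\mathcal S^0=\{f^0\}$.*

For $i=1$, every hypothesis of [19, Theorem 4.8] holds except compactness, since $R_n(f^0)=0$.

**Theorem 4.2.** *For a nonempty bounded set $\mathfrak F\subseteq X$, the following are equivalent.*

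*(a) $\mathfrak F$ satisfies (P).*

*(b) Regularized learning converges for every convex problem over $\mathfrak F$.*

*(c) Some learning rule is consistent over $\mathfrak F$.*

*If (P) fails, there are a convex problem over $\mathfrak F$ and an $f^0$ with $R_n(f^0)=0$ for all $n$, such that $R\ge1/2$ at all approximate solutions and at all their weak\* limits.*

### 4.2 Convergence Theorems

For a metric space $\Omega$, let $\mathrm{BL}(\Omega)$ be the space of bounded Lipschitz functions with the norm $\max\{\sup|f|,\operatorname{Lip}f\}$. The closed span of the point evaluations is a predual space.

**Theorem 4.3.** *Regularized learning converges for a convex problem over a bounded set $\mathfrak F$ in each of the following cases.*

*(a) $X$ has the Schur property and the RNP, and $R$ is weakly\* lower semi-continuous.*

*(b) $X$ has the Schur property and an unconditional basis.*

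*(c) $\mathcal B=\mathrm{BL}(\Omega)$ and $\mathfrak F=\{\delta_x:x\in\Omega\}$.*

By Theorem 4.1, neither the RNP nor the lower semi-continuity can be dropped from (a), and the unconditional basis cannot be dropped from (b).

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 4.1

In this subsection, $X$, $D$ and $\mathcal B$ refer to either tree unless one is specified.

Put $d_\varnothing:=\delta_\varnothing$ and $d_v:=\delta_v-\delta_{v^-}$, so $\|d_v\|\le2$. For $x\in X$, put $x_v:=\langle 1_{[v]},x\rangle$. If $x$ is finitely supported, then $x=\sum x_vd_v$ and
$$\langle f,x\rangle=f(\varnothing)x_\varnothing+\sum_{v\ne\varnothing}\Delta f(v)\,x_v .$$

Let $H_a$ be the projection that retains $x_\varnothing$ and the $x_v$ with $\min I(v)\le a$. For an interval $W$, let $Q_W$ retain the finitely many $x_v$ with $I(v)\subseteq W$. A function $f$ *lives on $W$* if $f(\varnothing)=0$ and all intervals of $\mathcal I(f)$ lie in $W$.

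On any branch, the vertices with $I(v)\subseteq W$ are consecutive. We call the first of them an *entry* of $W$. The entries of $W$ are finite in number and have disjoint cones.

**Lemma 5.1.** *Let $x\in X$.*

*(a) The sum $\sigma_j(x):=\sum_{v:\,j\in I(v)}|x_v|$ is at most $\|x\|$ and tends to $0$ as $j\to\infty$.*

*(b) $H_a$ is bounded, its range is isomorphic to $\ell_1$ for $a\ge1$, and $Q_{(a,b]}x\to x-H_ax$ as $b\to\infty$.*

*(c) For each interval $W$, some $\{0,1\}$-valued $u\in D$ living on $W$ satisfies*
$$\sum_\rho|\langle u^\rho,x\rangle|\ge\tfrac14\|Q_Wx\|,\qquad u^\rho:=u1_{[\rho]},$$
*where $\rho$ runs over the entries of $W$. Every sum $\sum c_\rho u^\rho$ with $|c_\rho|\le1$ belongs to $D$ and lives on $W$.*

*Proof.* The vertices with $j\in I(v)$ have disjoint cones, and their intervals share the point $j$. Hence all signed sums of their cone indicators belong to $D$, and $\sigma_j(x)\le\|x\|$. The limit in (a) follows by density.

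By (a), the coordinates retained by $H_a$ have absolute sum at most $(a+1)\|x\|$. Together with $\|d_v\|\le2$, this proves the assertions about $H_a$.

Given $f\in D$, let $F$ live on $W$ and have the same increments as $f$ at the vertices with $I(v)\subseteq W$. Each value of $F$ is a difference of two values of $f$. Thus $F/2\in D$ and $\langle F,x\rangle=\langle f,Q_Wx\rangle$. So $\|Q_W\|\le2$, and (b) follows by density.

For (c), choose $f$ so that $\langle F,x\rangle=\|Q_Wx\|$. Since
$$F=\int_0^2\big(1_{\{F>t\}}-1_{\{F<-t\}}\big)\,dt,$$
one of these indicators $u$ satisfies $|\langle u,x\rangle|\ge\|Q_Wx\|/4$. We have $\mathcal I(u)\subseteq\mathcal I(F)$ and $u=\sum u^\rho$. Finally, $u(\rho^-)=0$ for every entry $\rho$, so $\mathcal I(\sum c_\rho u^\rho)\subseteq\mathcal I(u)$. ∎

**Lemma 5.2.** *$X$ has the Schur property.*

*Proof.* Suppose that $(x_k)$ is weakly null and $\|x_k\|=1$. By Lemma 5.1(b) and Schur's theorem, $H_ax_k\to0$ for each $a$. After passing to a subsequence, there are successive disjoint intervals $W_k$ with $\|x_k-Q_{W_k}x_k\|\to0$. Let $u_k$ be given by Lemma 5.1(c) for $x_k$ and $W_k$.

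We choose $z_k=\sum c_\rho u_k^\rho$ inductively, keeping $|z_1+\dots+z_k|\le1$. The function $z_1+\dots+z_{k-1}$ is constant on the cone of each entry $\rho$ of $W_k$. Put $s_\rho:=-1$ if this constant is nonnegative, and $s_\rho:=1$ otherwise. Any choice $c_\rho\in\{0,s_\rho\}$ preserves the bound.

Divide the entries into two groups according to the sign of $s_\rho\langle u_k^\rho,x_k\rangle$. Take $c_\rho=s_\rho$ on the group with the larger absolute sum, and $c_\rho=0$ on the other. Then
$$|\langle z_k,x_k\rangle|\ge\tfrac18\|Q_{W_k}x_k\|.$$

The sum $f:=\sum z_k$ has finitely many nonzero terms at each vertex. It belongs to $D$ because the $W_k$ are disjoint. Since $\langle f,Q_{W_k}x_k\rangle=\langle z_k,x_k\rangle$, we get $\liminf|\langle f,x_k\rangle|\ge1/8$, a contradiction. ∎

The preceding argument does not control the signs of $\langle f,x_k\rangle$. In the tree without gaps we can control them, by resetting the function to zero between the intervals $W_k$.

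**Lemma 5.3.** *$X_0$ has the RNP.*

*Proof.* Let $(M_n,\mathcal F_n)$ be a martingale in the unit ball of $X_0$. We claim that
$$\lim_{a\to\infty}\ \sup_{b>a,\ n}\ \mathbb E\|Q_{(a,b]}M_n\|=0. \tag{5.1}$$
This implies $\sup_n\mathbb E\|M_n-H_aM_n\|\to0$. Each martingale $(H_aM_n)_n$ converges in $L_1$, because $\ell_1$ has the RNP. Hence (5.1) and (F1) prove the lemma.

Suppose that (5.1) fails. Then there are $\eta>0$, indices $n_k$ and intervals $W_k$ with $\min W_k\to\infty$ and $\mathbb E\|Q_{W_k}M_{n_k}\|\ge64\eta$. Apply Lemma 5.1(c) to $M_{n_k}$ and $W_k$. There are finitely many candidates for $u$, so we obtain an $\mathcal F_{n_k}$-measurable $u_k$.

Identify each vertex with the set of right endpoints of its intervals, which is a point of the compact space $\{0,1\}^{\mathbb N}$. Define a measure on the entries of $W_k$ by
$$\mu_k(\{\rho\}):=\mathbb E\max\{\langle u_k^\rho,M_{n_k}\rangle,0\}.$$
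Its mass is at most $1$. We pass to a subsequence and, if necessary, change the sign of the martingale while keeping the $u_k$. Then every $\mu_k$ has mass at least $8\eta$, and $\mu_k$ converges weakly to a measure $\mu$. Choose $\beta_0$ with
$$\mu\{A\text{ finite}:A\not\subseteq[1,\beta_0]\}<\eta .$$

We construct increasing integers $\beta_i$, indices $N_i$, and $\mathcal F_{N_i}$-measurable random functions $f_i\in D$. Each $f_i$ will be $\{0,1\}$-valued and live on $(\beta_0,\beta_i]$. Start with $f_0:=0$ and $N_0:=1$.

Given stage $i-1$, choose $c>\beta_{i-1}$ and then $c'>c$ so large that
$$\mathbb E\,\sigma_c(M_{N_{i-1}})<\eta,$$
$$\mu\{A\text{ infinite}:A\cap(\beta_{i-1},c)=\emptyset\}<\eta,\qquad \mu\{A\text{ infinite}:A\cap[c,c']=\emptyset\}<\eta .$$
Let $G$ consist of the sets $A$ that either miss $(\beta_0,\beta_{i-1}]$ or meet both $(\beta_{i-1},c)$ and $[c,c']$. It is clopen, and its complement has $\mu$-measure less than $3\eta$. So we can choose $k$ with $\min W_k>c'$ and $\mu_k(G)\ge5\eta$. Put $\beta_i:=\max W_k$ and $N_i:=\max\{N_{i-1},n_k\}$.

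Let $z$ be the sum of the $u_k^\rho$ over the entries $\rho\in G$ with $\langle u_k^\rho,M_{n_k}\rangle>0$. Let $C$ be the union of the cones $[v]$ with $c\in I(v)\subseteq(\beta_{i-1},c']$. The function $f_{i-1}$ is constant on each of these cones. Define
$$f_i:=f_{i-1}-f_{i-1}1_C+z .$$

We check that $f_{i-1}-f_{i-1}1_C$ vanishes on $[\rho]$ for each entry $\rho\in G$. If $\rho$ misses $(\beta_0,\beta_{i-1}]$, then $f_{i-1}$ already vanishes there. Otherwise $\rho$ has consecutive elements $s,t$ with $\beta_{i-1}<s<c\le t\le c'$. Since $\rho$ has no gaps, $(s,t]$ is one of its intervals, and so $[\rho]\subseteq C$.

Thus $f_i$ is $\{0,1\}$-valued. The three terms defining it have clustered interval families lying in the disjoint intervals $(\beta_0,\beta_{i-1}]$, $(\beta_{i-1},c']$ and $W_k$. Hence $f_i\in D$.

We have $|\langle f_{i-1}1_C,x\rangle|\le\sigma_c(x)$. The martingale property therefore gives
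$$\begin{aligned}\mathbb E\langle f_i,M_{N_i}\rangle&=\mathbb E\langle f_{i-1}-f_{i-1}1_C,M_{N_{i-1}}\rangle+\mathbb E\langle z,M_{n_k}\rangle\\&\ge\mathbb E\langle f_{i-1},M_{N_{i-1}}\rangle-\eta+5\eta .\end{aligned}$$
So the left side is at least $4\eta i$. It is also at most $1$, a contradiction. ∎

**Lemma 5.4.** *For every $f\in\mathcal B$, the limit $p(f):=\lim_n\max_{V_n}f$ exists. On $\mathcal T_1$ it equals $\sup f$.*

*Proof.* For $g\in D$, call $m$ *persistent* if $(m,n]\in\mathcal I(g)$ for infinitely many $n$. All intervals $(m,n]\in\mathcal I(g)$ with $m$ persistent belong to one class. A common point of that class exceeds every persistent $m$. So only finitely many $m$ are persistent, that is,
$$\lim_{m\to\infty}\limsup_{n\to\infty}1\{(m,n]\in\mathcal I(g)\}=0. \tag{5.2}$$

We may assume $\|f\|\le1$. Then $f$ is the barycenter of a Borel probability measure $\nu$ on the compact set $D$. Hence
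$$\gamma(m,n):=\max\{|\Delta f(v)|:I(v)=(m,n]\}\le2\nu\{g:(m,n]\in\mathcal I(g)\}.$$
By (5.2), the reverse Fatou lemma and dominated convergence, $\gamma(m):=\limsup_n\gamma(m,n)$ tends to $0$.

Appending $(m,n]$ to a vertex of $V_m$ gives a vertex of $V_n$. Thus
$$\liminf_n\max_{V_n}f\ge\max_{V_m}f-\gamma(m).$$
Taking the upper limit in $m$ proves convergence. In $\mathcal T_1$ we may append $(m,n]$ to a fixed vertex $v$ for every $m\ge\tau(v)$. This gives $p(f)\ge f(v)$. ∎

*Proof of Theorem 4.1.* Lemmas 5.2 and 5.3 prove the first sentence. Let $f^0\equiv1$. At step $n$, use the inputs
$$\delta_\varnothing+\varepsilon^{-1}(\delta_v-\delta_w),\qquad v\in V_{n+1},\ w\in V_n .$$
Their norms are at most $1+2/\varepsilon$, and all outputs equal $1$. By Lemma 5.4,
$$R_n(f)\to R(f)=|f(\varnothing)-1|+\varepsilon^{-1}\big(p(f)+p(-f)\big),$$
and $p(f)+p(-f)\ge0$. This proves (a). On $\mathcal T_1$ we have $p(f)+p(-f)=\sup f-\inf f$, which proves (c).

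Let $g_n(v):=1$ if some interval of $v$ ends at $n$, and $g_n(v):=0$ otherwise. All intervals of $\mathcal I(g_n)$ contain $n$, so $g_n\in D$. Moreover, $g_n=1$ on $V_n$ and $g_n=0$ on all earlier levels. Hence $R_n(\varepsilon g_{n+1})=0$.

Comparison with $\varepsilon g_{n+1}$ shows that every $f_n^\lambda$ lies in the ball of radius $\varepsilon$. This ball is weakly* closed, and $R\ge1-\varepsilon$ on it. This proves (b). ∎

### 5.2 Proof of Theorem 4.2

We use the lower inequality of $\Gamma$-convergence:

- **(Γ)** $R(f)\le\liminf_\alpha R_{n_\alpha}(f_\alpha)$ whenever $n_\alpha\to\infty$ and the bounded net $(f_\alpha)$ converges weakly* to $f$.

The next lemma is the standard consequence of this inequality.

**Lemma 5.5.** *If a convex problem satisfies (Γ), then regularized learning converges. If also $\mathcal S^0$ meets the unit ball, then minimizers of $R_n$ over that ball have all their weak\* cluster points in $\mathcal S^0$.*

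*Proof.* Let $f$ be the limit of a subnet as in (C1). For every $g\in\mathcal B$,
$$R(f)\le\liminf_\alpha R_{n_\alpha}(f_{n_\alpha}^{\lambda_\alpha})\le\lim_\alpha\big(R_{n_\alpha}(g)+\lambda_\alpha\Phi(\|g\|)\big)=R(g).$$
This proves (C1). The last assertion follows in the same way, with $g\in\mathcal S^0$ in the unit ball.

For fixed $\lambda$, comparison with $0$ shows that the approximate solutions are uniformly bounded. Let $r:=\limsup_n\sup\|f_n^\lambda\|$, where the supremum is over all minimizers. Take a net of minimizers with $n\to\infty$, with norms tending to $r$, and with a weak* limit $f$. For $f^0\in\mathcal S^0$, (Γ) gives
$$R(f)+\lambda\Phi(r)\le R(f^0)+\lambda\Phi(\|f^0\|).$$
Since $R(f)\ge R(f^0)$, we get $r\le r_0$. If $\lambda_n\to0$ slowly enough, it follows that $\limsup\|f_n^{\lambda_n}\|\le r_0$ for all choices of minimizers. Now (C1) and the weak* lower semi-continuity of the norm give (C2). ∎

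**Lemma 5.6.** *If $\mathfrak F$ satisfies (P), then every convex sequence over $\mathfrak F$ satisfies (Γ).*

*Proof.* Fix $f$ and $\epsilon>0$. Let $K_n$ be the $\epsilon$-subdifferential of $R_n$ at $f$. It consists of the $x$ in the span of the $n$th inputs such that
$$R_n(f+g)\ge R_n(f)+\langle g,x\rangle-\epsilon\quad\text{for all }g\in\mathcal B.$$
By finite-dimensional convex analysis [14, Section 23], $K_n$ is nonempty, compact and convex, and
$$h_{K_n}(g)=\inf_{t>0}q_n(t),\qquad q_n(t):=\frac{R_n(f+tg)-R_n(f)+\epsilon}{t}.$$

Put $|g|_n:=\max_k|\langle g,\xi^*_{nk}\rangle|$. Taking $t=1/|g|_n$, or letting $t\to\infty$ if $|g|_n=0$, gives $h_{K_n}(g)\le C|g|_n$ with $C$ independent of $n$ and $g$. Hence $K_n\subseteq C\operatorname{aco}\mathfrak F$.

For fixed $g$, the $q_n$ converge uniformly on compact subsets of $(0,\infty)$. They tend to $\infty$ as $t\to0$, uniformly in $n$. By convexity, $q_n(t)\ge q_n(T)-\epsilon/T$ for $t\ge T$. These three facts show that $h_{K_n}(g)$ converges.

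Apply (P), after scaling, to the convex hulls of finite $1/n$-nets of the $K_n$. We obtain $N$ such that $\operatorname{dist}(K_N,K_n)<\epsilon$ for $n\ge N$. For such $n$,
$$R_n(f_\alpha)\ge R_n(f)-\epsilon-\epsilon\|f_\alpha-f\|-\max_{x\in K_N}|\langle f_\alpha-f,x\rangle|.$$
The last term tends to zero because $K_N$ is compact. Take the lower limit and let $\epsilon\to0$. ∎

**Lemma 5.7.** *If (P) fails, there are polytopes $A_k\subseteq2\operatorname{aco}\mathfrak F$, elements $g_k$ of the unit ball of $\mathcal B$, and $\delta>0$ such that*
$$h_k:=h_{A_k}\to h\ge0\ \text{ pointwise},\qquad h_k(g_k)\le-\delta. \tag{5.3}$$
*In particular, $\mathfrak F$ is not relatively compact.*

*Proof.* Take polytopes with $h_{K_n}\to p$ and $\operatorname{dist}(K_{m_k},K_{n_k})\ge\delta$, where $m_k,n_k\to\infty$. Put $A_k:=K_{m_k}-K_{n_k}$. Then $h(f)=p(f)+p(-f)\ge0$, and the separation theorem provides $g_k$. If $\mathfrak F$ were relatively compact, a weak* cluster point $g$ of $(g_k)$ would satisfy $h(g)\le-\delta$. ∎

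*Proof of Theorem 4.2.* Lemmas 5.5 and 5.6 show that (a) implies (b) and (c). Suppose that (P) fails, and take the objects of Lemma 5.7.

Choose two independent elements of $\mathfrak F$, and pass to a subsequence along which the $g_k$ converge at both. Some combination $\zeta$ of these two elements satisfies $\|\zeta\|=2$ and $\langle g_k,\zeta\rangle\to0$. Choose $f^0$ with $\|f^0\|=1/2$ and $\langle f^0,\zeta\rangle=1$. Put
$$\Pi f:=f-\langle f,\zeta\rangle f^0,\qquad z_k:=\tfrac18\Pi g_k .$$
Then $\|z_k\|\le1/4$ and $\langle z_k,\zeta\rangle=0$. After discarding finitely many terms, we also have $h_k(z_k)\le-\delta/16$. Define
$$R_k(f):=\max\Big\{0,\ |\langle f,\zeta\rangle-1|+\frac{16}\delta h_k(\Pi f)\Big\}.$$
Each $R_k$ is a convex function of finitely many inputs from $\mathfrak F$, with a Lipschitz constant for the maximum norm that is independent of $k$. The pointwise limit is
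$$R(f)=|\langle f,\zeta\rangle-1|+\frac{16}{\delta}h(\Pi f).$$
We have $R_k(f^0)=R_k(z_k)=0$. So all approximate solutions lie in the ball of radius $1/4$, on which $R\ge1/2$. This proves the last assertion of the theorem and refutes (b).

Now suppose that a consistent rule exists. We present risks to it in stages. In stage $k$, we repeat the risk $R_k+|\langle\cdot,\zeta\rangle|/k$ until the rule returns an $f_n$ with $|\langle f_n,\zeta\rangle|\le1/2$.

Every stage ends. Otherwise we would have an eventually constant convex problem, with exact solution $z_k$, all of whose exact solutions annihilate $\zeta$. Consistency would then force $\langle f_n,\zeta\rangle\to0$.

The stages together form a convex problem with limit $R$ and exact solution $f^0$. All its exact solutions take the value $1$ at $\zeta$. Consistency forces $\langle f_n,\zeta\rangle\to1$, which contradicts the way the stages end. This refutes (c). ∎

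### 5.3 Proof of Theorem 4.3

**Lemma 5.8.** *Let $X$ have the Schur property. A convex sequence satisfies (Γ) if its limit $R$ is Gâteaux differentiable on a dense set.*

*Proof.* Let $g$ be a point of differentiability, and let $x_n\in X$ be a subgradient of $R_n$ at $g$. For $u\in\mathcal B$ and $t>0$,
$$\limsup_n\langle u,x_n\rangle\le\frac{R(g+tu)-R(g)}t .$$
Let $t\to0$ and use both $u$ and $-u$. This shows that $(x_n)$ is weakly Cauchy, so it converges in norm, with limit $x=R'(g)$. In the situation of (Γ), the subgradient inequality gives
$$\liminf_\alpha R_{n_\alpha}(f_\alpha)\ge R(g)+\langle f-g,x\rangle .$$
Since $R$ is locally Lipschitz, the right side tends to $R(f)$ as $g\to f$. ∎

The next lemma adapts the Baire category proof of Schur's theorem to convex functions.

**Lemma 5.9.** *Let $h_k$ be the support functions of uniformly bounded polytopes, with $h_k\to h$ pointwise. Let $v_k\in\mathcal B$ have uniformly bounded finite signed sums. Then $\liminf_kh_k(g+v_k)\ge h(g)$ for every $g\in\mathcal B$.*

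*Proof.* The weak* sum $Ta:=\sum a_kv_k$ defines the adjoint of a bounded operator $X\to\ell_1$. So the functions $\psi_k(a):=h_k(g+Ta)$ on $\ell_\infty$ are convex, weakly* continuous and pointwise convergent. They have a common Lipschitz constant $L$.

Fix $0<\eta<1$ and apply Baire's theorem to the compact cube $[-\eta,\eta]^{\mathbb N}$. There are $N$ and a nonempty relatively open set $U$ on which $|\psi_k-\psi_N|\le\eta^2$ for all $k\ge N$. Shrink $U$ so that $\psi_N$ varies by at most $\eta^2$ on it.

The set $U$ contains a finitely supported $a$, and hence $a+\eta e_k$ for all large $k$, where $e_k$ is the $k$th unit vector. By convexity,
$$\eta\big(\psi_k(a+e_k)-\psi_k(a)\big)\ge\psi_k(a+\eta e_k)-\psi_k(a)\ge-3\eta^2 .$$
Thus $\psi_k(e_k)\ge\psi_k(0)-(3+2L)\eta$ for large $k$. Let $\eta\to0$. ∎

*Proof of Theorem 4.3.* Part (a) follows from (F2) and Lemmas 5.8 and 5.5. For (b) and (c), it suffices by Theorem 4.2 and Lemma 5.7 to show that (5.3) is impossible.

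*Part (c).* Let $\Omega_k\subseteq\Omega$ be a finite set with $A_k\subseteq2\operatorname{aco}\{\delta_x:x\in\Omega_k\}$, and put $\epsilon:=\delta/4$. Along a subsequence, $g_k$ converges on $\bigcup\Omega_j$ to an element $g$ of the unit ball. Put $u_k:=g_k-g$. Along a further subsequence, $|u_k|\le\epsilon/2$ on $\Omega_j$ for all $j<k$.

Since $\operatorname{Lip}u_k\le2$, the sets $S_k:=\{x\in\Omega_k:|u_k(x)|>\epsilon\}$ are at mutual distance at least $\epsilon/4$. Put
$$v_k:=u_k\max\{0,\,1-8\operatorname{dist}(\cdot,S_k)/\epsilon\},$$
with $v_k:=0$ if $S_k$ is empty. These functions are bounded in $\mathrm{BL}(\Omega)$ and are nonzero on disjoint sets. So their finite signed sums are uniformly bounded. Also $|v_k-u_k|\le\epsilon$ on $\Omega_k$. Hence $h_k(g+v_k)\le-\delta/2$, which contradicts Lemma 5.9.

*Part (b) for $X=\ell_1$.* Pass to a subsequence along which $g_k\to g$ coordinatewise. The $A_k$ are compact and uniformly bounded. So, along a further subsequence, there are successive finite sets $J_k$ such that $v_k:=(g_k-g)1_{J_k}$ differs from $g_k-g$ by at most $\delta/2$ on $A_k$. Again $h_k(g+v_k)\le-\delta/2$, which contradicts Lemma 5.9. Thus all bounded subsets of $\ell_1$ satisfy (P).

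*Part (b) in general.* After renorming and scaling, the basis is 1-unconditional and the $A_k$ lie in the unit ball $B_X$. By (F3) and (F1), the basis is boundedly complete and $X$ has the RNP. We show that $h$ is weakly* lower semi-continuous.

Call $w\in\mathcal B$ a *weight* if all its coordinates are positive. The map $T_wx:=(w_ix_i)_i$ is bounded from $X$ to $\ell_1$, and $T_wB_X$ is closed by bounded completeness. The range of $T_w^*$ consists of the $f$ with $\sup_i|f_i|/w_i<\infty$.

The function $h\circ T_w^*$ is the pointwise limit of the support functions of the $T_wA_k$. By the previous case and Lemma 5.6, this sequence satisfies (Γ). A diagonal argument shows that its limit is weakly* lower semi-continuous on the balls of $\ell_\infty$. By the Krein–Šmulian theorem, it is so on all of $\ell_\infty$. Hence $h\circ T_w^*$ is the support function of a subset of $\ell_1$. This subset lies in $T_wB_X$, because $h\le\|\cdot\|$.

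Fix $f_0\in\mathcal B$ and $\epsilon>0$. It follows that, for every weight $w\ge|f_0|$, the closed set
$$Z_w:=\{x\in B_X:\ \langle f_0,x\rangle\ge h(f_0)-\epsilon,\ \ \langle f,x\rangle\le h(f)\text{ for all }f\in T_w^*\ell_\infty\}$$
is nonempty. Given countably many such weights $w^{(j)}$, the weight $w:=|f_0|+\sum2^{-j}w^{(j)}/\|w^{(j)}\|$ satisfies $Z_w\subseteq\bigcap_jZ_{w^{(j)}}$. Since $X$ is separable, and hence Lindelöf, all the $Z_w$ have a common point $x$.

Every $f\in\mathcal B$ lies in the range of one of these $T_w^*$. So $\langle\cdot,x\rangle$ is a weakly* continuous minorant of $h$ that is within $\epsilon$ of $h$ at $f_0$. This proves the lower semi-continuity.

By (F2) and Lemma 5.8, $(h_k)$ satisfies (Γ). A weak* cluster point $g$ of $(g_k)$ therefore has $h(g)\le-\delta$, contrary to $h\ge0$. ∎

## 6 Examples of Convex Regularized Learning

**Example 6.1.** Divergence also occurs for ordinary point evaluations. Give $\mathcal B_1$ the equivalent dual norm $\max\{\|f\|,|f(\varnothing)|/\varepsilon\}$, and observe the constant function $1$ on $V_n$. By Lemma 5.4,
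$$R_n(f):=\max_{v\in V_n}|f(v)-1|\ \longrightarrow\ \sup_{v\in\mathcal T_1}|f(v)-1|\quad\text{for every }f\in\mathcal B_1 .$$
Thus the samples asymptotically measure the uniform error of every fixed function. However, the function $g_n$ from the proof of Theorem 4.1 interpolates the data and has norm $1$. So $|f_n^\lambda(\varnothing)|\le\varepsilon$ for all $n$ and $\lambda$.

The maximum may be replaced by the $p_n$th power mean of the errors, for any $p_n\ge1$ tending to infinity. It suffices to sample on $V_{k(n)}$, where $k(n)\to\infty$ so slowly that $|V_{k(n)}|^{1/p_n}\to1$.

**Example 6.2.** The Hölder–Zygmund space $B^s_{\infty,\infty}(\mathbb R^d)$ has the predual space $B^{-s}_{1,1}(\mathbb R^d)$, which is isomorphic to $\ell_1$ through wavelets [12]. Theorem 4.3(b) therefore covers all bounded inputs. For $s>2$, these include $\delta_x$ and the Laplacian evaluated at $x$, for arbitrary $x\in\mathbb R^d$. Consider the distributionally robust risks
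$$R_n(f)=\sup_{\pi\in\Pi_n}\sum_k\pi_k\,L\big(y_{nk},\langle f,\xi^*_{nk}\rangle\big),$$
where $\Pi_n$ is any nonempty set of probability vectors and $L\ge0$ is convex and uniformly Lipschitz in its second argument. Regularized learning converges whenever Condition (I) holds and an exact solution exists.

**Example 6.3.** Suppose that $X$ does not contain $\ell_1$, as is the case for reflexive spaces and for $c_0$. By Rosenthal's theorem [15], every bounded sequence has a weakly Cauchy subsequence. So (P), applied to singletons, forces $\mathfrak F$ to be relatively compact. In these spaces, no weaker condition on the bounded set of admissible inputs is possible, whatever learning rule is used.

**Remark 6.1.** Under compactness, the theorems of [19] also give convergence of the expected risks of the approximate solutions. This conclusion is not part of (C1) or (C2), and it can fail under (P). In $\ell_\infty$, take $R_n(f)=\max_{k\le n}|f_k-1|$. The approximate solutions may be chosen to vanish beyond the $n$th coordinate, and then $R(f_n^\lambda)\ge1$. The conclusion does follow from (C2) whenever $R$ is weakly* continuous on balls.

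## 7 Final Remark

For convex multi-loss functions, the compactness assumption of [19] can be weakened to Condition (P) and no further. This condition is strictly weaker than compactness, as the unit ball of $\ell_1$ shows. For unit balls it is strictly stronger than the Schur property, as $X_0$ and $X_1$ show. Our lower bounds use the freedom, allowed in [19], to change the inputs from one step to the next.

The two spaces also show that two linear theorems have no convex analogue. On the dual of a Schur space, a pointwise limit of a sequence of weakly* continuous linear functionals is weakly* continuous. On $\mathcal B_0$, however, the limit $p$ of Lemma 5.4 is not even weakly* lower semi-continuous. Indeed, the functions $1_{\{\tau\le j\}}\in D_0$ converge weakly* to $1$, while $p$ vanishes on them and $p(1)=1$.

Likewise, weak convergence of points in a Schur space implies norm convergence. In $X_1$, the support functions of $K_n:=\operatorname{conv}\{\delta_v:v\in V_n\}$ converge pointwise to that of $K:=\overline{\operatorname{conv}}\{\delta_v:v\in\mathcal T_1\}$. Yet $\delta_\varnothing\in K$ is at distance at least $1$ from every $K_n$ with $n\ge1$. So $K_n$ does not converge to $K$ in the sense of Mosco [11] or Wijsman [16].
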